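\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[2][]{{\left\|#2\right\|}_{#1}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Flexible penalties that generate $\ell^1$: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lorenz and Resmerita proposed the penalties $\sum|x_k|^{q_k}$ for sparse regularization and observed that such a penalty can be strictly convex and still have exactly $\ell^1$ as its domain. Their characterization of the exponents with this domain is deduced from a theorem of Nakano and Simons. We prove it from scratch, for arbitrary exponents $1\le q_k<\infty$. The harder implication follows from a single test sequence, given by an explicit recursion, whose penalty is a telescoping sum. No norms, completeness or selection of blocks of indices are needed. The Nakano--Simons theorem follows as a consequence. We also derive the two error estimates of Lorenz and Resmerita directly and make their constants precise.
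\end{abstract}

\section{Introduction}

Since the work of Daubechies, Defrise and De Mol~\cite{DDD}, penalties of the form $\sum|x_k|^p$ have been a standard tool for recovering sparse solutions of inverse problems. Lorenz and Resmerita~\cite{LR} let the exponent depend on the index $k$; see~\cite{GLR} for further developments. The result highlighted in their abstract, which we take as their main theorem, is \cite[Theorem~3.3]{LR}. It determines the exponents $q_k\ge1$ for which $\sum|x_k|^{q_k}$ is finite precisely on $\ell^1$.

The proof in~\cite{LR} is a change of variables in a theorem on exponents below one, and that theorem carries the difficulty. It is quoted from Simons~\cite[Theorem~3]{Simons}, who credits Croft and Conway, and it goes back to Nakano~\cite[Theorem~1]{Nakano}. Nakano works with Banach spaces, where completeness turns the coincidence of two spaces into norm inequalities. Later treatments are due to Nekvinda~\cite{Nekvinda} and to Lang and Nekvinda~\cite{LN}. The most elementary proof of necessity known to us, and the closest to ours, builds a counterexample on inductively selected blocks of indices, as in \cite[Lemma~3.8]{LN}.

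In this note we replace that construction by a one-line recursion. This is the only step for which we claim novelty, and its classical ingredients are credited in Remark~\ref{rem:credit}. So that all four theorems of~\cite{LR} are covered without imported results, we add short derivations of the other three by known techniques.

\section{The sequence spaces $\ell^{p_k}$}

For positive exponents $\{p_k\}$ and a real or complex sequence $x=\{x_k\}$ we write, as in~\cite{LR},
\[
\norm[p_k]{x}=\sum_k\abs{x_k}^{p_k},\qquad
\ell^{p_k}=\{x:\norm[p_k]{x}<\infty\}.
\]
We use $\ell^{p_k}$ only as a set. Our one tool is a fact from calculus: if $0\le x_k<1$ for all $k$, then
\begin{equation}\label{eq:product}
\prod_k(1-x_k)>0\quad\Longleftrightarrow\quad\sum_k x_k<\infty.
\end{equation}
Indeed, $1-u\le \mathrm e^{-u}$ for all $u$, and $1-u\ge \mathrm e^{-2u}$ for $0\le u\le\frac12$.

In the error estimates, scalars are real, $Y$ is a Hilbert space, $A:\ell^2\to Y$ is a bounded linear operator, $\alpha>0$, and $e_k$ is the $k$-th unit vector.

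\section{Coincidence with $\ell^1$ -- the superlinear case}

We begin with the main theorem. The exponents need not be bounded, monotone or convergent.

\begin{theorem}[{\cite[Theorem~3.3]{LR}}]\label{thm:main}
Let $1\le q_k<\infty$ and put $r_k=1/(q_k-1)$, where $1/0=\infty$ and $t^\infty=0$ for $0<t<1$. Then $\ell^{q_k}=\ell^1$ if and only if
\begin{equation}\label{eq:star}\tag{$*$}
\sum_k (1/N)^{r_k}<\infty\quad\text{for some integer }N>1.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $\ell^{q_k}=\ell^1$. Define
\begin{equation}\label{eq:rec}
t_1=\tfrac12,\qquad x_k=t_k^{r_k},\qquad t_{k+1}=t_k(1-x_k).
\end{equation}
By induction, $0<t_k\le\frac12$ and $0\le x_k<1$. Moreover,
\[
x_k^{q_k}=t_kx_k=t_k-t_{k+1},
\]
all three terms being zero if $q_k=1$. The sum telescopes, so $x\in\ell^{q_k}=\ell^1$. By~\eqref{eq:product}, the numbers $t_k=\frac12\prod_{j<k}(1-x_j)$ stay above $1/N$ for some integer $N>1$. Hence $\sum(1/N)^{r_k}\le\sum x_k<\infty$.

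Conversely, suppose that~\eqref{eq:star} holds. For $u\ge0$ we have
\begin{equation}\label{eq:split}
u\le (1/N)^{r_k}+Nu^{q_k},
\end{equation}
because $u>(1/N)^{r_k}$ implies $Nu^{q_k-1}\ge1$. Summation gives $\ell^{q_k}\subset\ell^1$. The opposite inclusion always holds, since $u^{q_k}\le u$ for $0\le u\le1$ and summable sequences tend to zero.
\end{proof}

The sequence~\eqref{eq:rec} is defined for all exponents and always lies in $\ell^{q_k}$. The proof therefore shows that this one sequence decides the question: $\ell^{q_k}=\ell^1$ exactly when it is summable.

\begin{example}
Both alternatives occur in familiar cases.
\begin{enumerate}
\item For $q_k=1+\frac1k$ one has $r_k=k$, so~\eqref{eq:star} holds with $N=2$. Each function $|\cdot|^{q_k}$ is strictly convex. Thus $\norm[q_k]{\cdot}$ is a strictly convex penalty with domain $\ell^1$, as observed in~\cite{LR}.
\item For $q_k\equiv2$ the recursion reads $x_{k+1}=x_k-x_k^2$. Then $1/x_{k+1}-1/x_k=1/(1-x_k)\in[1,2]$, so $\frac1{2k}\le x_k\le\frac1{k+1}$. Up to a bounded factor, the recursion produces the harmonic sequence, the usual element of $\ell^2\setminus\ell^1$.
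\end{enumerate}
\end{example}

\begin{remark}\label{rem:credit}
The splitting~\eqref{eq:split} is well known; it underlies, for instance, the usual solution of~\cite{Putnam}. Test values of the form $t^{r_k}$ are those of the block construction. The telescoping of $\sum_k x_k\prod_{j<k}(1-x_j)$ is classical, and damping a series by means of its own earlier terms is the idea of the Abel--Dini theorem, see~\cite{Knopp}. What we have not seen elsewhere is the coupling in~\eqref{eq:rec}, where the damping factor $t_k$ also determines the next term $x_k$.
\end{remark}

To see what the coupling saves, recall the steps of the block construction. One assumes that~\eqref{eq:star} fails, so that every tail of $\sum t^{r_k}$ diverges for every $t\in(0,1)$. One then selects consecutive blocks of indices together with geometrically small values of $t$. Each block sum has to be controlled from both sides, either by adjusting $t$ or by bounding the overshoot. Finally, two double series are evaluated. The recursion~\eqref{eq:rec} needs none of these steps.

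The saving is larger in the setting of~\cite{LN}, where the counterexample must survive every rescaling. There this takes Lemmas~3.8--3.10: the block construction is repeated on infinitely many disjoint infinite sets of indices, and the results are glued together. The recursion gives the final statement at once.

\begin{proposition}[{\cite[Lemma~3.10]{LN}}]
Let $0<p\le p_k<q_k<\infty$ and $1/s_k=1/p_k-1/q_k$. Assume that $\sum c^{s_k}=\infty$ for all $c\in(0,1)$. Then there are $a_k>0$ with $\sum a_k^{q_k}\le1$ and $\sum(a_k/K)^{p_k}=\infty$ for all $K>1$.
\end{proposition}

\begin{proof}
Run~\eqref{eq:rec} with $r_k=2s_k/p$ and put $a_k=(t_kx_k)^{1/q_k}$. Telescoping gives $\sum a_k^{q_k}\le\frac12$. If $t_k$ had a positive limit $t$, then $\sum x_k\ge\sum(t^{2/p})^{s_k}=\infty$, contrary to~\eqref{eq:product}. So $t_k\to0$, and $\sum x_k=\infty$ by~\eqref{eq:product}. Finally,
\[
a_k=t_k^{1/q_k-2/p}x_k^{1/p_k}\ge t_k^{-1/p}x_k^{1/p_k},
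\]
so $(a_k/K)^{p_k}\ge x_k$ for all large $k$.
\end{proof}

We come to the error estimate \cite[Theorem~3.8]{LR}, under the standing assumption $q_k\le2$ made there. The original proof combines a general convergence theorem with a lower bound for the Bregman distance. It is enough to test the optimality condition with the error, as one does for symmetric Bregman distances~\cite{BRH}.

\begin{theorem}\label{thm:super}
Let $1<q_k\le2$, $x^\dag\in\ell^2$ and $\norm{Ax^\dag-y^\delta}\le\delta$. Assume that $A^*w=\{q_k|x_k^\dag|^{q_k-1}\sign(x_k^\dag)\}$ for some $w\in Y$. Let $x$ minimize $\frac12\norm{Ax-y^\delta}^2+\alpha\norm[q_k]{x}$ over $\ell^2$, and let $L>0$ bound both $\norm[q_k]{x}$ and $\norm[q_k]{x^\dag}$. Then, with $\kappa=\min_{1\le q\le2}qL^{1-2/q}$,
\[
\Big(\sum_k(q_k-1)(x_k-x_k^\dag)^2\Big)^{1/2}
\le\frac1{2\sqrt\kappa}\Big(\frac\delta{\sqrt\alpha}+\sqrt\alpha\norm{w}\Big).
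\]
\end{theorem}

\begin{proof}
Put $\phi_k(u)=|u|^{q_k}$, $d=x-x^\dag$ and $v=y^\delta-Ax^\dag-\alpha w$. Minimality in the $k$-th coordinate gives $\alpha\phi_k'(x_k)=[A^*(y^\delta-Ax)]_k$. Both $x_k$ and $x_k^\dag$ lie in the interval $|u|\le L^{1/q_k}$. On this interval $\phi_k'$ is continuous, and $\phi_k''(u)\ge\kappa(q_k-1)$ for $u\ne0$. Therefore
\[
\alpha\kappa\sum_k(q_k-1)d_k^2
\le\alpha\sum_k\big(\phi_k'(x_k)-\phi_k'(x_k^\dag)\big)d_k
=\langle v-Ad,Ad\rangle\le\tfrac14\norm{v}^2.
\]
It remains to use $\norm{v}\le\delta+\alpha\norm{w}$.
\end{proof}

\begin{remark}
The constant stated in~\cite{LR} is $6L/\sqrt2$. Ours is at most that large when $72\kappa L^2\ge1$, and this holds for all $L\ge\frac1{12}$. For $L\ge1/\mathrm e$, use $\kappa\ge\min\{1,1/L\}$. For $L\le1/\mathrm e$, use $L^{1-2/q}\ge \mathrm e^{2/q-1}\ge2/q$, which gives $\kappa=2$.

For $0<L<\frac1{12}$ the stated constant is not valid in general. Take $q_k=1+\frac1k$, $Y=\mathbb R$, $Ax=x_1$, $x^\dag=0$, $w=0$, $\alpha=\frac12$ and $y^\delta=\delta=2\sqrt L$. The minimizer is $\sqrt L\,e_1$, and the estimate would read $\sqrt L\le12L\sqrt L$.
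\end{remark}

\section{Coincidence with $\ell^1$ -- the sublinear case}

The change of variables used in~\cite{LR} can now be run in the opposite direction. It yields the criterion of Nakano and Simons, quoted as \cite[Theorem~3.2]{LR}.

\begin{proposition}
Let $0<p_k\le q_k<\infty$. Then $\ell^{p_k}=\ell^{q_k}$ if and only if $\sum(1/N)^{p_k/(q_k-p_k)}<\infty$ for some integer $N>1$. In particular, for $0<p_k\le1$, one has $\ell^{p_k}=\ell^1$ if and only if $\sum(1/N)^{p_k/(1-p_k)}<\infty$ for some integer $N>1$.
\end{proposition}

\begin{proof}
The substitution $u_k=x_k^{p_k}$ is a bijection of the set of nonnegative sequences. It turns $\ell^{p_k}=\ell^{q_k}$ into $\ell^1=\ell^{q_k/p_k}$, and Theorem~\ref{thm:main} applies.
\end{proof}

The remaining theorem is the error estimate \cite[Theorem~4.5]{LR}, which is obtained there from a general result of~\cite{BL}. We argue directly, separating the support of $x^\dag$ from its complement as in~\cite{GHS,Grasmair,BL}.

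\begin{theorem}\label{thm:sub}
Let $0<p\le p_k\le1$ and $R>0$. Let $x^\dag$ have finite support $I$, and assume that $e_k=A^*w_k$ with $w_k\in Y$ for each $k\in I$. Then there is a constant $C$ with the following property. Whenever $\norm{Ax^\dag-y^\delta}\le\delta$ and $\delta^2/\alpha\le R$, every minimizer $x\in\ell^2$ of $\frac12\norm{Ax-y^\delta}^2+\alpha\norm[p_k]{x}$ satisfies
\[
\norm[1]{x-x^\dag}\le C\Big(\frac{\delta^2}\alpha+\alpha+\delta\Big).
\]
\end{theorem}

\begin{proof}
Put $\rho=\norm{Ax-y^\delta}$ and
\[
T=\sum_{k\notin I}|x_k|^{p_k},\qquad
b=\sum_{k\in I}\norm{w_k},\qquad
c=\sum_{k\in I}|x_k^\dag|^{p_k-1}\norm{w_k}.
\]
For $k\in I$ we have $|x_k-x_k^\dag|=|\langle w_k,A(x-x^\dag)\rangle|\le\norm{w_k}(\rho+\delta)$. For $a>0$ and $u\ge0$ we have $a^{p_k}-u^{p_k}\le a^{p_k-1}|a-u|$. This is trivial if $u\ge a$, and otherwise follows from $u^{p_k}\ge a^{p_k-1}u$. Comparing the functional at $x$ and at $x^\dag$ thus gives $\frac12\rho^2+\alpha T\le\frac12\delta^2+\alpha c(\rho+\delta)$, that is,
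\[
(\rho-\alpha c)^2+2\alpha T\le(\delta+\alpha c)^2.
\]
Hence $\rho+\delta\le2(\delta+\alpha c)$ and $T\le\delta^2/\alpha+c^2\alpha$.

The same comparison shows that $\norm[p_k]{x}\le H:=1+R+\norm[p_k]{x^\dag}$. Consequently $|x_k|\le H^{1/p-1}|x_k|^{p_k}$ for all $k$. Summing over $I$ and over its complement, we obtain
\[
\norm[1]{x-x^\dag}\le2b(\delta+\alpha c)+H^{1/p-1}\Big(\frac{\delta^2}\alpha+c^2\alpha\Big).\qedhere
\]
\end{proof}

\begin{remark}
The hypothesis of~\cite{LR} that $x^\dag$ minimizes the penalty among all solutions is not needed. The bound $R$ does not appear in~\cite{LR}. It excludes no given pair $(\alpha,\delta)$ and only records what $C$ depends on.

This dependence cannot be removed. Take $p_k\equiv\frac12$, $A=\operatorname{diag}(1/k)$ on $\ell^2$, $x^\dag=0$, $y^\delta=e_n$, $\delta=1$ and $\alpha=1/(4\sqrt n)$. Minimizers exist and have the form $ue_n$. Comparison with $ne_n$ gives $\frac12(u/n-1)^2\le\frac14$, so $u\ge n/4$. On the other hand, $\delta^2/\alpha+\alpha+\delta\le4\sqrt n+2$.
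\end{remark}

\section{Conclusions and remarks}

Whether a penalty with exponents $q_k\ge1$ generates $\ell^1$ can be read off from the single sequence~\eqref{eq:rec}. Its penalty is always finite, by telescoping. If it is summable, then any integer $N\ge1/\lim t_k$ satisfies~\eqref{eq:star}. If it is not, then it is an explicit element of $\ell^{q_k}\setminus\ell^1$.

The telescoping uses the power functions only to solve $\varphi_k(x_k)=t_kx_k$ for $\varphi_k(u)=u^{q_k}$. The same device may therefore help to identify the domains of other separable penalties $\sum\varphi_k(|x_k|)$.

\end{document}
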